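\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Polynomial potentials with the same planar map generating function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Waters' valence independent formulas express the one-cut equilibrium measure, and the generating function $e_1$ for maps on the torus, through the midpoint and the length of the support. We ask whether the length alone suffices, or equivalently whether the power series $e_0$ counting planar maps by faces determines the weights of the valences $3,4,\ldots,d$. It does not. For every $d\geq 3$ the zeros of a Legendre polynomial give $\lfloor d/2\rfloor$ real potentials of degree $d$ with the same $e_0$ and pairwise different $e_1$. We prove that, up to reflection, $\lfloor d/2\rfloor$ is the largest possible number of polynomial potentials sharing $e_0$ with one of degree $d$. Using the irreducibility of Legendre polynomials, proved in a recent preprint of Deng, we then show that our examples are the only coincidences among polynomial potentials, apart from rescaling and reflection.
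\end{abstract}

\section{Introduction and statement of results}

\subsection{Background on valence independent formulas}

This article concerns the Hermitian matrix model with potential $V=U/x$, where
\begin{align}
U(\lambda)=\frac12\lambda^2+\sum_{j=3}^d t_j\lambda^j. \label{potential}
\end{align}
We call any polynomial of the form (\ref{potential}), with complex $t_j$, a \emph{polynomial potential}. The parameters $t_1,t_2$ of \cite{Waters} have been removed by an affine change of $\lambda$. The endpoints $u\pm2\sqrt z$ of a one-cut equilibrium measure satisfy
\begin{align}
0=[T^0]\,U'(T+u+zT^{-1}),\qquad x=[T^0]\,T\,U'(T+u+zT^{-1}). \label{endpoints}
\end{align}
Throughout, $u(x)$ and $z(x)=x+O(x^2)$ denote the unique solution in power series vanishing at $x=0$. For real $t_j$ and small $x>0$, it describes the equilibrium measure of $V$ restricted to a small interval around the origin. We do not require the origin to be a global minimum of $U$, and in our examples it usually is not.

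This solution is the one that counts maps. Let
\begin{align}
e_g(x)=\sum_{\Gamma}x^{\#\text{faces of }\Gamma}\prod_{j\geq3}\frac{(-t_j)^{k_j(\Gamma)}}{k_j(\Gamma)!},
\end{align}
where $\Gamma$ runs over the labeled maps of genus $g$ with all valences at least $3$, and $k_j(\Gamma)$ is the number of $j$-valent vertices \cite{BIZ,Waters}. By Euler's formula each power of $x$ receives finitely many contributions, and $e_0=O(x^3)$. One has
\begin{align}
\partial_x^2e_0=\log\frac zx,\qquad e_1=\frac1{24}\log\frac{x^2(z_x^2-zu_x^2)}{z^2}. \label{e0e1}
\end{align}
We take both formulas, with this normalization, from \cite[Theorem 1]{EW}. Waters \cite{Waters} obtained the second from a formula for the equilibrium measure itself in terms of $u$, $z$ and their $x$-derivatives. Such formulas are called valence independent, because the $t_j$ do not appear in them. Ercolani and Waters \cite{EW} gave valence independent formulas in every genus.

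For even potentials $u=0$, and the single function $z$ determines everything. A polynomial potential has only finitely many parameters, so one may hope that $u$ is always redundant. We determine when it is. Call two potentials \emph{planar equivalent} if they have the same $e_0(x)$. By (\ref{e0e1}) this means that they have the same $z(x)$. Every $U(\lambda)$ is planar equivalent to its \emph{reflection} $U(-\lambda)$. Planar equivalence of two potentials is preserved when both undergo the same \emph{rescaling}
\begin{align}
U^s(\lambda)=s^{-2}U(s\lambda),\qquad s\in\mathbb C\setminus\{0\}.
\end{align}

The closest analogue we know is in semiclassical spectral theory. Colin de Verdi\`ere \cite{CdV} recovers a generic potential well, up to translation and reflection, from two terms of the Bohr--Sommerfeld expansion. The first gives the width of the well, and the second gives the square of the derivative of its midpoint. Formulas (\ref{e0e1}) work in the same way. They give $z$ and $u_x^2$, so $e_0$ and $e_1$ together determine $U$ up to reflection (see Lemma \ref{uz}). Our question is what the first term determines by itself.

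\subsection{Background on Legendre polynomials}

Let $P_n$ be the Legendre polynomial with $P_n(1)=1$. Its zeros are simple, lie in $(-1,1)$, and are symmetric about $0$. The classical identities that we use can be found in \cite[Chapters 14 and 18]{DLMF}. In 1890 Stieltjes conjectured the following for all $n\geq2$.
\begin{align}
\text{$P_n(\lambda)$ for even $n$, and $P_n(\lambda)/\lambda$ for odd $n$, is irreducible over $\mathbb Q$.} \tag{$I_n$}
\end{align}
Infinite families of cases go back to Holt \cite{Holt} and Ille \cite{Ille}. For instance, if $n$ or $n-1$ is an odd prime, then $(I_n)$ follows from Eisenstein's criterion. Deng \cite{Deng} has recently proved $(I_n)$ for every $n\geq2$, and Nguyen-Dang \cite{ND} has determined the Galois groups. Since these two works are preprints, we indicate where $(I_n)$ is used.

\subsection{Results}

Given a zero $\eta$ of $P_n$, we always write $\sigma=\sqrt{1-\eta^2}$. Define the \emph{Legendre well}
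\begin{align}
U_{n,\eta}(\lambda)=\frac1{\sigma P_n'(\eta)}\int_0^\lambda P_n(\eta+\sigma\mu)\,d\mu. \label{well}
\end{align}
This is a real polynomial potential of degree $n+1$, and its reflection is $U_{n,-\eta}$. Legendre's differential equation shows that its cubic coefficient is $t_3=\eta/(3\sigma)$. Thus in degree $d=n+1$ there are $\lfloor d/2\rfloor$ Legendre wells up to reflection.

\begin{theorem}\label{example}
Let $n\geq2$. The wells $U_{n,\eta}$, for all zeros $\eta$ of $P_n$, are planar equivalent. With $\xi=\sqrt{1-4z}$ they satisfy
\begin{align}
x=z\,\frac{P_n'(\xi)}{P_n'(1)},\qquad u=\frac\eta\sigma(\xi-1),\qquad
e_1=\frac1{24}\log\Big(1-\frac{4z}{\sigma^2}\Big)+\frac1{12}\log\frac{x}{zP_n(\xi)}. \label{wellformulas}
\end{align}
In particular, different values of $\eta^2$ give different series $e_1$.
\end{theorem}

Consequently no rule, local or not, can compute $e_1$ from the series $z(x)$ for all polynomial potentials of a given degree $d\geq4$. The next theorem shows that the example is extremal.

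\begin{theorem}\label{bound}
Let $U$ be a polynomial potential of degree $d\geq3$. The polynomial potentials planar equivalent to $U$ all have degree $d$, and up to reflection there are at most $\lfloor d/2\rfloor$ of them, including $U$. Equality holds if and only if $U$ is a rescaled Legendre well.
\end{theorem}

The proofs of Theorems \ref{example} and \ref{bound} do not use $(I_n)$. With $(I_n)$ we obtain a complete classification.

\begin{theorem}\label{classification}
Let $n\geq2$ satisfy $(I_n)$; by \cite{Deng} this is every $n\geq2$. Two polynomial potentials of degree $n+1$ are planar equivalent if and only if they agree up to reflection, or they are $U_{n,\eta}^s$ and $U_{n,\wt\eta}^s$ for one $s\neq0$ and two zeros $\eta,\wt\eta$ of $P_n$.
\end{theorem}

Some arithmetic input is unavoidable here. We will see in section 2.2 that two Legendre polynomials sharing two nonnegative zeros would produce further examples.

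\begin{corollary}\label{positive}
Let $n\geq2$ satisfy $(I_n)$. Two planar equivalent potentials of degree $n+1$ whose map weights $-t_j$ are all nonnegative are equal.
\end{corollary}

In section 6 we also show that this corollary fails when infinitely many valences are allowed.

\subsection{Examples}

For $n=3$ and $s^2=12$, Theorem \ref{example} gives the pair
\begin{align}
\frac12\lambda^2-5\lambda^4\qquad\text{and}\qquad\frac12\lambda^2+\sqrt2\,\lambda^3+\lambda^4. \label{quartics}
\end{align}
The first has $u=0$ and $x=z-60z^2$. For the second, equations (\ref{endpoints}) read
\begin{align*}
0=(4u+\sqrt2)\big(u^2+u/\sqrt2+6z\big),\qquad x=z\big(1+12(u^2+u/\sqrt2)+12z\big),
\end{align*}
so again $x=z-60z^2$. The same coincidence is visible in the map counts
\begin{align*}
e_0=(6t_3^2-2t_4)x^3+(216t_3^4-216t_3^2t_4+18t_4^2)x^4+\ldots,\qquad e_1=\big(\tfrac32t_3^2-t_4\big)x+\ldots.
\end{align*}
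Both potentials give $e_0=10x^3+450x^4+\ldots$, while $e_1$ begins with $5x$ for the first and $2x$ for the second. The second potential is a symmetric double well viewed from one of its minima. Its one-cut solution is classical \cite{CMM}, and we make no claim to it.

For $n=4$ the wells are given by
\begin{align*}
U'(\lambda)=\lambda+\kappa\lambda^2+\frac{4\kappa^2-9}3\lambda^3+\frac{\kappa(6\kappa^2-17)}3\lambda^4,\qquad 8\kappa^4-24\kappa^2+3=0,
\end{align*}
and all of them have $x=z(1-7z)\sqrt{1-4z}$.

\section{Planar equivalence of the Legendre wells}

\subsection{The endpoint equations as a critical point problem}

We use the standard variational form of (\ref{endpoints}); see for example \cite{GP}. Let $\av{\cdot}$ denote the average over $\theta\in[0,2\pi]$, put $z=r^2/4$, and define the polynomial
\begin{align}
W(u,r)=\av{U(u+r\cos\theta)}.
\end{align}
Setting $T=\frac r2e^{i\theta}$ turns (\ref{endpoints}) into
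\begin{align}
0=W_u=\av{U'(u+r\cos\theta)},\qquad x=\frac r2W_r=\frac r2\av{\cos\theta\;U'(u+r\cos\theta)}. \label{averages}
\end{align}
From now on $r$ is the independent variable. Since $W_{uu}(0,0)=1$, the first equation has a unique holomorphic solution $u(r)$ near $0$ with $u(0)=0$. It is even in $r$, because $W$ is. Define
\begin{align}
\Phi(r)=W(u(r),r).
\end{align}
Then $\Phi(0)=0$ and $x=r\Phi'(r)/2$. Hence \emph{two potentials are planar equivalent exactly when they have the same $\Phi$}. The rescaling $U^s$ replaces $u(r)$ by $s^{-1}u(sr)$ and $\Phi(r)$ by $s^{-2}\Phi(sr)$. Reflection is the case $s=-1$.

The following fact is a consequence of Waters' formula for the equilibrium measure. We include a direct argument.

\begin{lemma}\label{uz}
The functions $u(r)$ and $\Phi(r)$ together determine $U$.
\end{lemma}
\begin{proof}
If $U$ and $\wt U$ share these functions, then $f=U'-\wt U'$ satisfies $\av{f(u+r\cos\theta)}=0$ and $\av{\cos\theta\,f(u+r\cos\theta)}=0$. Suppose that $f\neq0$ has lowest term $c\lambda^k$. As $u=O(r^2)$, the coefficients of $r^k$ in the two averages are $c\av{\cos^k\theta}$ and $c\av{\cos^{k+1}\theta}$. One of these is nonzero, a contradiction.
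\end{proof}

\subsection{Proof of Theorem \ref{example}}

Let $\xi=\sqrt{1-r^2}$. The first two Fourier coefficients in the addition theorem for Legendre polynomials are
\begin{align}
\av{P_m(\xi\eta+r\sigma\cos\theta)}&=P_m(\xi)P_m(\eta), \label{add0}\\
\av{\cos\theta\;P_m(\xi\eta+r\sigma\cos\theta)}&=\frac{r\sigma P_m'(\xi)P_m'(\eta)}{m(m+1)}\qquad(m\geq1). \label{add1}
\end{align}
Take $u=\eta(\xi-1)/\sigma$, which vanishes at $r=0$. Then
\begin{align}
\eta+\sigma(u+r\cos\theta)=\xi\eta+r\sigma\cos\theta. \label{argument}
\end{align}
If $P_n(\eta)=0$, then (\ref{add0}) shows that this $u$ solves the first equation of (\ref{averages}) for $U_{n,\eta}$. By (\ref{add1}) the second equation becomes
\begin{align}
x=\frac{(1-\xi^2)P_n'(\xi)}{2n(n+1)}=z\,\frac{P_n'(\xi)}{P_n'(1)},
\end{align}
in which $\eta$ does not appear. This proves planar equivalence.

Legendre's equation gives $dx/d\xi=-P_n(\xi)/2$. Therefore $z_x=\xi/P_n(\xi)$ and $u_x=-2\eta/(\sigma P_n(\xi))$, and
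\begin{align*}
z_x^2-zu_x^2=\frac{\xi^2-\eta^2}{\sigma^2P_n(\xi)^2}=\frac{1-4z/\sigma^2}{P_n(\xi)^2}.
\end{align*}
Substitution in (\ref{e0e1}) gives the formula for $e_1$. \qed

\medskip
For fixed $u(r)$, equations (\ref{averages}) are linear in $U$. So if $\eta$ and $\wt\eta$ were common zeros of $P_m$ and $P_n$, then $bU_{m,\eta}+(1-b)U_{n,\eta}$ and $bU_{m,\wt\eta}+(1-b)U_{n,\wt\eta}$ would be planar equivalent for every $b$. This justifies the comment after Theorem \ref{classification}.

\section{Continuation of the endpoints to infinity}

Let $U$ have degree $d=n+1\geq3$. The plan is to continue the algebraic function $\Phi$ to $r=\infty$. We will see that the branches of $u$ there are labeled by zeros of $P_n$, whatever the potential. Two terms of the expansion of $\Phi$ will then show that $\Phi$ and $|t_d|$ determine $U$ up to reflection.

\subsection{The leading homogeneous part of $W$}

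Define $A_k(y)=\av{(y+\cos\theta)^k}$, so that $A_k'=kA_{k-1}$. Up to scaling these are the Appell polynomials of \cite{EW}. Laplace's integral for $P_k$ states that
\begin{align}
A_k\Big(\frac{\eta}{i\sigma}\Big)=(i\sigma)^{-k}P_k(\eta),\qquad -1<\eta<1. \label{Laplace}
\end{align}
The three term recurrence for $P_k$ thus becomes
\begin{align}
(k+1)A_{k+1}=(2k+1)yA_k+k(1-y^2)A_{k-1}. \label{recurrence}
\end{align}
By (\ref{Laplace}), $A_n$ has the $n$ simple zeros $y=\eta/(i\sigma)$, where $P_n(\eta)=0$. At such a zero $1-y^2=\sigma^{-2}$ and $A_{n-1}(y)\neq0$, and (\ref{recurrence}) gives
\begin{align}
A_{n-1}(y)=\frac{d\sigma^2}{n}A_d(y),\qquad A_{n-2}(y)=-\frac{2n-1}{n-1}\,y\sigma^2A_{n-1}(y). \label{neighbors}
\end{align}
For a zero $\eta$ of $P_n$ we put
\begin{align}
a(\eta)=\Big|A_d\Big(\frac\eta{i\sigma}\Big)\Big|=\frac{|P_{n+1}(\eta)|}{\sigma^{n+1}}>0. \label{adef}
\end{align}

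\begin{lemma}\label{monotone}
On the zeros of $P_n$, the number $a(\eta)$ is a strictly increasing function of $\eta^2$.
\end{lemma}
\begin{proof}
We use Sonin's method. The polynomial $f(q)=i^{-d}A_d(iq)$ is real. Its critical points are the numbers $\eta/\sigma$, where $|f|=a(\eta)$. Equation (\ref{recurrence}) with $k=n$ gives
\begin{align*}
(1+q^2)f''-(2d-1)qf'+d^2f=0.
\end{align*}
Hence the even function $d^2f^2+(1+q^2)f'^2$ has derivative $4dqf'^2$, and is strictly increasing for $q\geq0$. At $q=\eta/\sigma$ it equals $d^2a(\eta)^2$.
\end{proof}

\subsection{Expansion of the branches at infinity}

Let $\bar\lambda$ be the mean of the zeros of $U'$. Define a constant $D$ by
\begin{align}
U(\bar\lambda+\lambda)=t_d\Big(\lambda^d-\frac{dnD}{2(2n-1)}\lambda^{d-2}+\text{lower terms}\Big),
\end{align}
and write $v=u-\bar\lambda$. The rescaling $U^s$ replaces $D$ by $D/s^2$.

\begin{lemma}\label{expansion}
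For large $|r|$ the equation $W_u=0$ has $n$ distinct solutions, meromorphic at $\infty$, one for each zero $\eta$ of $P_n$. With $y=\eta/(i\sigma)$, the solution labeled $\eta$ satisfies $v/r\to y$ and
\begin{align}
v^2&=-\frac{\eta^2}{\sigma^2}r^2+D\eta^2+O(r^{-1}), \label{vexp}\\
W&=t_dA_d(y)\,r^d\Big(1-\frac{d^2D\sigma^2}{2(2n-1)}r^{-2}+O(r^{-3})\Big). \label{Wexp}
\end{align}
\end{lemma}
\begin{proof}
After division by $dt_dr^n$ the equation is polynomial in $v/r$ and $1/r$, and reads
\begin{align*}
A_n(v/r)-\frac{n(n-1)D}{2(2n-1)}A_{n-2}(v/r)\,r^{-2}+O(r^{-3})=0.
\end{align*}
The implicit function theorem and (\ref{neighbors}) give $v/r=y-\frac12D\sigma^2yr^{-2}+O(r^{-3})$. Squaring proves (\ref{vexp}). Since $A_d'(y)=0$, we also get
\begin{align*}
W=t_dr^d\Big(A_d(y)-\frac{dnD}{2(2n-1)}A_{n-1}(y)\,r^{-2}+O(r^{-3})\Big),
\end{align*}
which is (\ref{Wexp}) by (\ref{neighbors}).
\end{proof}

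In particular $W_u(\cdot,r)$ has a multiple zero for only finitely many $r$, and $u$ and $\Phi$ can be continued along any path avoiding these values. Every continuation of $\Phi$ to infinity grows exactly like $r^d$. The potential $\lambda^2/2$ has $\Phi=r^2/4$. So planar equivalent polynomial potentials have the same degree.

Now let $U$ and $\wt U$ be planar equivalent, and mark the quantities belonging to $\wt U$ with a tilde. Continue $u$ and $\wt u$ along one path to large $|r|$, avoiding the exceptional values of both. We arrive at solutions with labels $\eta$ and $\wt\eta$, and call $(\eta,\wt\eta)$ a \emph{branch at infinity} of the pair. The identity $\Phi=\wt\Phi$ persists along the path. By (\ref{Wexp}), every branch at infinity satisfies
\begin{align}
|t_d|\,a(\eta)=|\wt t_d|\,a(\wt\eta),\qquad D\sigma^2=\wt D\wt\sigma^2. \label{invariants}
\end{align}
A path can be perturbed to avoid any finite set. Thus every label reached by continuing $u$ alone occurs in some branch of the pair.

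We will use Liouville's theorem in the following form: \emph{a polynomial in $u,\wt u,r$ which is bounded on every branch at infinity is constant.} Indeed, the elementary symmetric functions of its finitely many continuations are single valued and bounded at infinity. They are also bounded near the exceptional values of $r$, because the leading coefficients of $W_u$ and $\wt W_u$, as polynomials in $u$, are nonzero constants. So they are constant. Our function therefore takes finitely many values, and is constant too.

\subsection{Rigidity for a fixed leading coefficient}

\begin{lemma}\label{rigidity}
If $U$ and $\wt U$ are planar equivalent and $|t_d|=|\wt t_d|$, then they agree up to reflection.
\end{lemma}
\begin{proof}
By (\ref{invariants}) and Lemma \ref{monotone}, $\eta^2=\wt\eta^2$ on every branch at infinity, and therefore $D=\wt D$. By (\ref{vexp}), $v^2-\wt v^2$ tends to $0$ on every branch. It follows that $\wt v=\pm v$ identically. As $u(0)=\wt u(0)=0$, this gives $\wt u=\pm u$. After a reflection $\wt u=u$, and Lemma \ref{uz} applies.
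\end{proof}

\section{The size of a planar equivalence class}

Let $\cC$ be a planar equivalence class of polynomial potentials of degree $d=n+1\geq3$. Let $M$ be the set of limits of $|\Phi(r)/r^d|$ over all continuations of $\Phi$ to infinity. This set depends only on $\cC$. For each $U\in\cC$ we have
\begin{align}
M=\{|t_d|\,a(\eta):\ \eta\text{ is the label of a continuation of }u\}. \label{Mset}
\end{align}
We first treat the case where $M$ has one element. The point $(u,r)$ then moves on a conic or a line, and the calculation of section 2.2 can be reversed.

\subsection{Classes whose endpoints move on conics}

\begin{lemma}\label{conic}
Suppose that $M$ has one element, and that $\cC$ has at least two members up to reflection. Then there are $s\neq0$ and numbers $b_1,\ldots,b_n$ with sum $1$ such that each $U\in\cC$ has the form
\begin{align}
U=\sum_{m:\,b_m\neq0}b_mU_{m,\eta}^s.
\end{align}
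Here $\eta$ depends on $U$, and is a zero of $P_n$ and of every $P_m$ with $b_m\neq0$. Members which do not agree up to reflection have different values of $\eta^2$.
\end{lemma}
\begin{proof}
Let $U\in\cC$. By (\ref{Mset}) and Lemma \ref{monotone}, all continuations of $u$ have the same $\eta^2$. Then (\ref{vexp}) and Liouville's theorem give
\begin{align}
v^2+\frac{\eta^2}{\sigma^2}r^2=D\eta^2. \label{coniceq}
\end{align}
By Lemma \ref{rigidity}, members which do not agree up to reflection have different $|t_d|$, hence different $\eta^2$. So some member has $\eta\neq0$. For that member $D\neq0$, since otherwise (\ref{coniceq}) would make the even function $v$ a nonzero multiple of $r$. By (\ref{invariants}), all members share one nonzero value of $D\sigma^2$. After a common rescaling, which accounts for $s$, we may assume that $D\sigma^2=1$.

Equation (\ref{coniceq}) now reads $v^2=\eta^2\xi^2/\sigma^2$. Choose the sign of $\eta$ so that $v=\eta\xi/\sigma$ near $r=0$. Then $u=v-v(0)=\eta(\xi-1)/\sigma$. Expand
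\begin{align*}
U'(\lambda)=\sum_{m=0}^n\beta_mP_m(\eta+\sigma\lambda).
\end{align*}
By (\ref{add0}) and (\ref{argument}), the equation $W_u=0$ says that $\sum\beta_mP_m(\eta)P_m(\xi)=0$ for all $\xi$ near $1$. Hence $\beta_mP_m(\eta)=0$ for every $m$, and in particular $\beta_0=0$. Thus $U=\sum b_mU_{m,\eta}$ with $b_m=\beta_m\sigma P_m'(\eta)$. By (\ref{add1}),
\begin{align*}
\frac xz=\sum_{m=1}^nb_m\frac{P_m'(\xi)}{P_m'(1)}.
\end{align*}
The left side depends only on $\cC$, and $P_1',\ldots,P_n'$ are linearly independent. So the $b_m$ are the same for all members. Setting $\xi=1$ shows that their sum is $1$.
\end{proof}

\subsection{Proof of Theorem \ref{bound}}

We have already seen that the degree is an invariant. By Lemma \ref{monotone}, the function $a$ takes $\lfloor d/2\rfloor$ values on the zeros of $P_n$. By (\ref{Mset}), each $U\in\cC$ has $|t_d|=\max M/a(\eta)$ for some zero $\eta$. Lemma \ref{rigidity} now gives the bound $\lfloor d/2\rfloor$. Rescaled Legendre wells attain it by Theorem \ref{example}.

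Conversely, suppose that the bound is attained. Every cubic potential is a rescaling of $U_{2,1/\sqrt3}$, so let $d\geq4$. All the possible values of $|t_d|$ occur, so some member has $|t_d|\min a=\max M$. Applying (\ref{Mset}) to this member shows that $M$ has one element. In Lemma \ref{conic} every value of $\eta^2$ then occurs. By parity, each $P_m$ with $b_m\neq0$ vanishes at all $n$ zeros of $P_n$. This forces $m=n$, so every member is of the form $U_{n,\eta}^s$. \qed

\section{Classification of planar equivalent potentials}

To apply Lemma \ref{conic} to an arbitrary pair, we must show that the first relation in (\ref{invariants}) cannot hold nontrivially for two different values of $\eta^2$. This is the content of the next lemma. We deduce Theorem \ref{classification} from it in section 5.1, and prove it in sections 5.2--5.4.

\begin{lemma}\label{ratios}
Assume $(I_n)$. If $\eta_1,\ldots,\eta_4$ are zeros of $P_n$ with $a(\eta_1)a(\eta_2)=a(\eta_3)a(\eta_4)$, then $\{\eta_1^2,\eta_2^2\}=\{\eta_3^2,\eta_4^2\}$ as multisets.
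\end{lemma}

\subsection{Proof of Theorem \ref{classification}}

The listed pairs are planar equivalent by Theorem \ref{example}. Let $U,\wt U$ be planar equivalent and not equal up to reflection. Then $|t_d|\neq|\wt t_d|$ by Lemma \ref{rigidity}, so $\eta^2\neq\wt\eta^2$ on every branch at infinity. For two branches $(\eta,\wt\eta)$ and $(\eta',\wt\eta')$, equation (\ref{invariants}) gives
\begin{align*}
a(\eta)a(\wt\eta')=a(\eta')a(\wt\eta).
\end{align*}
By Lemma \ref{ratios}, $\eta^2=\eta'^2$. Thus $M$ has one element, and Lemma \ref{conic} applies.

At least one of our two potentials has $\eta\neq0$ in that lemma. By $(I_n)$, this $\eta$ has degree at least $n-1$ over $\mathbb Q$. Also $P_{n-1}(\eta)\neq0$. So $\eta$ is not a zero of any $P_m$ with $m<n$. Hence $b_n=1$ and the other $b_m$ vanish. \qed

\subsection{Reductions for Lemma \ref{ratios}}

By Lemma \ref{monotone}, it is enough to show that the two multisets have an element in common. For $n\leq4$ the function $a$ takes at most two values, and the claim is clear. For $n=5,6,9$, list the values of $a$ in increasing order. By (\ref{adef}) the successive quotients are, to three significant figures,
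\begin{align*}
\begin{array}{c|llll}
n=5&2.57&44.6&&\\
n=6&5.36&116&&\\
n=9&1.70&5.55&31.9&1740
\end{array}
\end{align*}
In each row every entry exceeds the product of the preceding ones. So distinct pairs of unequal values have distinct quotients, which proves the lemma for these $n$.

For every other $n$ there is a prime $p\geq7$ with
\begin{align}
2n/3<p\leq n,\qquad p\nmid(n+1)(3n+1). \label{prime}
\end{align}
For $n=7,8,10$ take $p=7$. For $n\geq11$ any prime with $(3n+1)/4<p\leq n$ will do, since then $p<n+1<2p$ and $3p<3n+1<4p$. The primes $11,13,17,23,31$ cover $11\leq n\leq40$. For $n>40$ use Nagura's theorem \cite{Nagura} that there is a prime between $m$ and $6m/5$ whenever $m\geq25$, with $m=\lceil(3n+1)/4\rceil$.

Next we replace $a$ by a polynomial. The Legendre function of the second kind is $Q_n=P_n\operatorname{artanh}-S$, where by Christoffel's formula
\begin{align}
S=\sum_{m=1}^n\frac1mP_{m-1}P_{n-m}. \label{Christoffel}
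\end{align}
At a zero of $P_n$, the Wronskian identity $\sigma^2(P_nQ_n'-P_n'Q_n)=1$ gives $\sigma^2P_n'S=1$. There we also have $\sigma^2P_n'=-(n+1)P_{n+1}$. With $w=\eta^2$ it follows that
\begin{align}
a(\eta)^2=\frac{p^2}{(n+1)^2B(w)},\qquad\text{where}\quad B(w)=(1-w)^{n+1}\big(pS(\eta)\big)^2\in\mathbb Q[w].
\end{align}
Writing $w_i=\eta_i^2$, the hypothesis of the lemma becomes
\begin{align}
B(w_1)B(w_2)=B(w_3)B(w_4)\neq0. \label{Brelation}
\end{align}
We will expand this relation $p$-adically to second order.

\subsection{The $p$-adic zeros of $P_n$}

Put $j=n-p$, so $0\leq j<p/2$. All Legendre polynomials have $p$-integral coefficients, and
\begin{align}
P_n(\eta)\equiv\eta^pP_j(\eta),\qquad pS(\eta)\equiv P_j(\eta)\pmod p. \label{congruences}
\end{align}
The first is a case of Schur's congruence. To prove it, write
\begin{align*}
P_k(\eta)=[T^0]\Big(\eta+\frac{\eta+1}2\,T+\frac{\eta-1}2\,T^{-1}\Big)^k,
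\end{align*}
take $k=p+j$, and expand the $p$-th power modulo $p$. For the second, only the term $m=p$ of (\ref{Christoffel}) survives, and $P_{p-1}(\eta)=\sum_k\binom{p-1}k\binom{p-1+k}k\big(\frac{\eta-1}2\big)^k\equiv1$.

Let $\epsilon\in\{0,1\}$ be the parity of $n$. Write $P_n(\eta)=\eta^\epsilon F(w)$ and $P_j(\eta)=\eta^{1-\epsilon}G(w)$. Then
\begin{align}
F(w)\equiv w^\ell G(w)\pmod p,\qquad\ell=\frac{p+1}2-\epsilon\geq3. \label{FG}
\end{align}
The number $F(0)=\pm4^{-\lfloor n/2\rfloor}n!/\lfloor n/2\rfloor!^2$ is divisible by $p$ exactly once. Since $2j<p$, the constant and leading coefficients of $G$ are units. Moreover $P_j$, and hence $G$, is separable modulo $p$. Indeed $P_j(\pm1)\neq0$ modulo $p$, and elsewhere Legendre's equation excludes a zero of multiplicity between $2$ and $p-1$.

Let $K$ be the maximal unramified extension of $\mathbb Q_p$. By Hensel's lemma, all but $\ell$ of the zeros of $F$ are units in $K$. Choose $\varpi$ with $\varpi^\ell=-F(0)/G(0)$, and let $\cO$ be the valuation ring of $K(\varpi)$. Then $\varpi$ is a uniformizer and $p\in\varpi^3\cO$. By (\ref{FG}),
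\begin{align*}
F(\varpi X)/F(0)\equiv1-X^\ell\pmod\varpi.
\end{align*}
So for each $\ell$-th root of unity $\omega\in K$ there is exactly one zero of $F$ with $w\equiv\omega\varpi\pmod{\varpi^2}$. We call these $\ell$ zeros \emph{small}, and write $\tau=\omega\varpi$.

Let $\nu=n(n+1)$, which is congruent to $j(j+1)$ modulo $p$, and define
\begin{align*}
E_0(w)=1-\frac\nu2w+\frac{\nu(\nu-6)}{24}w^2,\qquad E_1(w)=1-\frac{\nu-2}6w+\frac{(\nu-2)(\nu-12)}{120}w^2.
\end{align*}
Legendre's equation gives $F/F(0)\equiv E_\epsilon$ and $G/G(0)\equiv E_{1-\epsilon}$ modulo $(p,w^3)$. Write $\alpha\approx\beta$ when $\alpha/\beta\in1+\varpi^3\cO$. At a small zero, separate the terms of $F$ of degree less than $\ell$ from the others. Their sums are $\approx F(0)E_\epsilon(w)$ and $\approx w^\ell G(0)E_{1-\epsilon}(w)$ respectively. Therefore
\begin{align*}
(w/\tau)^\ell\approx E_\epsilon(w)/E_{1-\epsilon}(w).
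\end{align*}
The group $(1+\varpi\cO)/(1+\varpi^3\cO)$ has exponent $p$, and $2\ell\equiv1-2\epsilon\pmod p$. Squaring the last relation thus gives, for both parities,
\begin{align}
wE_1(w)^2\approx\tau E_0(w)^2,\qquad\text{and so}\qquad w\equiv\tau-\frac23(\nu+1)\tau^2\pmod{\varpi^3}. \label{smallzero}
\end{align}
The polynomial $S$ has the parity of $P_j$. Hence (\ref{congruences}) and (\ref{smallzero}) show that, at a small zero,
\begin{align}
B(w)\approx G(0)^2(1-w)^{n+1}w^{1-\epsilon}E_{1-\epsilon}(w)^2\approx G(0)^2\tau^{1-\epsilon}(1-w)^{n+1}E_0(w)^2. \label{Bsmall}
\end{align}

\subsection{Extraction of coefficients to prove Lemma \ref{ratios}}

Each nonzero element of $K(\varpi)$ can be written as $c\varpi^k(1+\delta)$ with $c\in K^\times$, $k\in\mathbb Z$ and $\delta\in\varpi\cO$. If $c\varpi^k\in1+\varpi\cO$, then $\ell$ divides $k$, so $c\varpi^k$ lies in $K$ and is congruent to $1$ modulo $p$. Thus $\delta$ is well defined modulo $\varpi^3$. The truncated logarithm
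\begin{align*}
\cL\big(c\varpi^k(1+\delta)\big)=\delta-\delta^2/2
\end{align*}
is then a homomorphism from $K(\varpi)^\times$ to the additive group $\cO/\varpi^3\cO$. For a small zero, (\ref{Bsmall}) and (\ref{smallzero}) give
\begin{align}
\cL(B(w))&=-(n+1)^2w-\Big(\frac{n+1}2+\frac{\nu(\nu+3)}6\Big)w^2\nonumber\\
&=-(n+1)^2\,\omega\varpi+\frac{(n+1)^3(3n+1)}6\,\omega^2\varpi^2. \label{logB}
\end{align}
Every other square $w$ of a zero of $P_n$ lies in $K$, including $w=0$ when $n$ is odd. For these $\cL(B(w))=0$, so the last expression in (\ref{logB}) remains valid if we assign them $\omega=0$.

Now consider (\ref{Brelation}). If all $w_i$ vanish there is nothing to prove, so suppose by symmetry that $w_1\neq0$. By $(I_n)$ the polynomial $F$ is irreducible over $\mathbb Q$. We may therefore embed its splitting field in $\overline{\mathbb Q}_p$ so that $w_1$ is small, that is, $\omega_1\neq0$. Apply $\cL$ to (\ref{Brelation}). By (\ref{prime}) both coefficients in (\ref{logB}) are units. The terms of first order show that $\omega_1+\omega_2-\omega_3-\omega_4$ is divisible by $\varpi$, hence by $p$, because it lies in $K$. The terms of second order can then be compared as well, and we obtain
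\begin{align*}
\omega_1+\omega_2\equiv\omega_3+\omega_4,\qquad\omega_1^2+\omega_2^2\equiv\omega_3^2+\omega_4^2\pmod\varpi.
\end{align*}
In odd characteristic these two power sums determine an unordered pair. The $\ell$-th roots of unity are distinct and nonzero modulo $\varpi$, so $\omega_1$ equals $\omega_3$ or $\omega_4$. A small zero is determined by its $\omega$. Hence $w_1$ equals $w_3$ or $w_4$, as required. \qed

\medskip
There is a shorter proof from the stronger result of \cite{ND}, by which $F$ has the full symmetric group as Galois group. Write (\ref{Brelation}) as $\prod_wB(w)^{c_w}=1$ with $\sum c_w=0$. The numbers $B(w)$ are positive and distinct, so applying transpositions shows that $c_w$ is constant on the nonzero $w$. The condition $\sum c_w=0$ and Lemma \ref{monotone} then force all $c_w$ to vanish. We gave the longer argument so that Theorem \ref{classification} rests on $(I_n)$ alone. In particular it needs neither preprint when $n$ or $n-1$ is an odd prime.

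\section{Special case of nonnegative weights}

\begin{proof}[Proof of Corollary \ref{positive}]
Suppose that the two potentials are reflections of each other. Their odd coefficients are opposite and nonpositive, so they vanish and the potentials are equal.

If they do not agree up to reflection, then by Theorem \ref{classification} we have $n\geq3$, and one of them is $U=U_{n,\eta}^s$ with $\eta\neq0$. Its cubic coefficient $s\eta/(3\sigma)$ is negative, so $s$ is real. Replacing $(s,\eta)$ by $(-s,-\eta)$ if necessary, we may assume that $s>0$ and $\eta<0$. The polynomial $P_n$ has at least two nonnegative zeros, so by (\ref{well}) $U'$ has at least two positive zeros. But $U'(\lambda)/\lambda=1-\sum_jj|t_j|\lambda^{j-2}$ is strictly decreasing for $\lambda>0$, a contradiction.
\end{proof}

Finally we show that the restriction to polynomials is needed, even for nonnegative weights. Each coefficient of $e_0$, $u$ and $z$ involves finitely many $t_j$, so (\ref{endpoints}) and (\ref{e0e1}) remain valid when $U$ is a power series. Let $U$ be any polynomial potential with all $t_j\leq0$. Solving the first equation of (\ref{endpoints}) by iteration gives $u$ as a convergent series in $z$ with nonnegative coefficients. The second equation then takes the form
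\begin{align*}
x=z-\sum_{k\geq2}c_kz^k,\qquad c_k\geq0.
\end{align*}
For an even potential, on the other hand, it reads $x=z+\sum_{k\geq2}k\binom{2k}kt_{2k}z^k$. Therefore $U$ is planar equivalent to
\begin{align}
\wt U(\lambda)=\frac12\lambda^2-\sum_{k\geq2}\frac{c_k}{k\binom{2k}k}\lambda^{2k}.
\end{align}
This series converges near $0$ and has nonnegative map weights. It differs from $U$ and from the reflection of $U$ whenever $U$ is not even.

\end{document}
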